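# One convex program per master problem: memoryless approximations in Dantzig–Wolfe decomposition of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dantzig–Wolfe decomposition; Variational inequalities; Approximation of the master problem; PIES algorithm; Lower bounds

## Abstract

In Dantzig–Wolfe (DW) decomposition of variational inequality (VI) problems, a convex program can replace the master problem if the error in its mapping tends to zero. This paper asks when one program per iteration, built from the previous master solution alone, makes that error vanish. We construct such an approximation for every mapping that is continuous and monotone near a compact convex set. If the master problems are feasible with bounded multipliers, and the subproblem is approximated too, every limit point of the DW algorithm is a solution.

For Lipschitz monotone mappings we give two explicit approximations. One is diagonal, as in the PIES algorithm, and the other has a dimension-free bound. On a fixed feasible set, both reduce the VI gap to $O(k^{-1/2})$ in $k$ programs.

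A strictly monotone cubic mapping on a small square shows that this exponent is optimal, whatever the step lengths, among steepest-descent approximations for Lipschitz fields of possibly asymmetric norms with a uniformly curved arc. For smooth, strongly convex, symmetric norms, the best exponent on this example is $1/4$. Fixed differentiable approximations, including PIES, do not converge on it.

## 1. Introduction

Decomposition lets a large equilibrium model be kept as several smaller models. In DW decomposition, a subproblem proposes solutions at given prices, and a master problem combines the proposals and returns new prices. When demand is not integrable, the master problem is itself a VI, and it can take most of the computing time.

Fuller and Chung [12] extended DW decomposition to VI problems. Chung and Fuller [8] and Luna et al. [18] allowed approximations in the subproblem, and Jardim et al. [16] treated quasi-variational inequalities. Çelebi and Fuller [6] replaced the master mapping by an integrable one, so that the master problem becomes a convex program. Chung [7] later combined the two kinds of approximation.

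The theory in [6] assumes that the mapping error at the master solution tends to zero (their Assumption 7). The algorithm stated there requires a geometric decrease, to be obtained by solving further programs as needed. The experiments, however, solve only one or two programs per iteration, each built around the latest master solution.

This paper studies how much that cheaper procedure can guarantee. With a suitable approximation, one program per iteration makes the error vanish for every continuous monotone mapping. The approximation uses no earlier iterates, iteration counter or line search. It is also independent of the master's feasible set, which changes during the algorithm. In the other direction, the error cannot in general be made to vanish by taking more PIES steps, even under strict monotonicity. For a wide class of approximations, geometric decrease can cost exponentially many programs.

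Iterations of this type go back to PIES and to the scheme of Dafermos [10]. Their classical convergence theorems assume more than monotonicity: a contraction condition [1,10], strong monotonicity [9] or cocoercivity [22]. Methods for merely monotone problems use two programs per iteration [17], two past iterates [19], or a regularization schedule [2]. Last-iterate rates of order $k^{-1/2}$ are known for the extragradient method [3] and for scheduled regularization [5]. Memory together with a schedule gives order $k^{-1}$ [4]. We know of no earlier scheme of one convex program per iteration that converges for all monotone Lipschitz problems without such devices.

Several ideas below have earlier sources. The merit function in Section 3.2 is modeled on Smith's Lyapunov function for traffic dynamics [20]; see also Hofbauer and Sandholm [14]. Lemma 1 is a form of the gap recursion for the Frank–Wolfe method on strongly convex sets, which Hough [15] applies to monotone VIs with prescribed steps. In our version the strongly convex set is an artificial ball, and the feasible set inside it is arbitrary. Suh et al. [21] use state-dependent regularization in continuous time and with implicit steps. Golowich et al. [13] prove a $k^{-1/2}$ lower bound for stationary linear methods, whereas our bounds allow nonlinear steps of arbitrary length.

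Section 2 fixes the notation. Section 3 presents the algorithm and three approximations, and Section 4 gives the lower bounds.

## 2. Background

For a compact convex set $C$ and a continuous mapping $G$, the problem $VI(G,C)$ is to find $x\in C$ at which

$$\mathrm{Gap}_C(x)=\max_{x'\in C}\,G(x)\cdot(x-x') \tag{1}$$

is zero. We write $|\cdot|$ for the Euclidean norm. As in [6], we take

$$x=(d,z),\qquad G(x)=(F(d),\nabla c(z)).$$

Here $-F$ is an inverse demand function and $c$ is a convex, continuously differentiable cost. The vector $z$ may be absent. All feasible vectors $d$ lie in a known compact convex set $D\subset\mathbb R^n$. The mapping $F$ is *monotone* if $(F(d)-F(y))\cdot(d-y)\ge0$, and *strictly monotone* if equality forces $d=y$.

A **rule** for $F$ is a continuous mapping $\tilde F(d;y)$ on $D\times D$ such that

- $\tilde F(\cdot\,;y)$ is the gradient of a convex function $f(\cdot\,;y)$, and
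- $\tilde F(y;y)=F(y)$.

For monotone $F$ on a box, PIES is the rule whose $i$th component is $F_i$ with every argument except the $i$th frozen at $y$. The symmetrization in [6] has the form $F(y)+Q(d-y)$, with $Q$ a constant symmetric matrix.

A **step** from $y$ on $C$ minimizes $f(d;y)+c(z)$ over $C$. Its solution $x=(d,z)$ satisfies

$$\tilde F(d;y)\cdot(d'-d)+\nabla c(z)\cdot(z'-z)\ge0\qquad\forall\,(d',z')\in C. \tag{2}$$

We call $\tilde F(d;y)-F(d)$ the *mapping error*. By (2), it controls the gap:

$$\mathrm{Gap}_C(x)\le\max_{(d',z')\in C}\,(\tilde F(d;y)-F(d))\cdot(d'-d). \tag{3}$$

Suppose that a second step on $C$ leads from $d$ to $d'$. Adding the two conditions (2) and using the convexity of $c$ gives

$$(\tilde F(d';d)-\tilde F(d;y))\cdot(d'-d)\le0. \tag{4}$$

Our rules obtain descent from (4) alone, which is why they work for every feasible set and cost.

## 3. Decomposition algorithm and memoryless approximation of the master problem

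We first prove convergence for any rule with a descent property, and then construct such rules.

### 3.1. DW decomposition with one step per master problem

The original problem is $VI(G,K)$, where $K=\{x\in\bar K: h(x)\ge0\}$ and $h(x)\ge0$ are the complicating constraints. Given a finite set $X^k$ of proposals, the master's feasible set is

$$K^k=\{x\in\mathrm{conv}(X^k):h(x)\ge0\}.$$

The master problem uses a rule $\tilde F$. The subproblem uses a mapping $\hat F$, which may be any rule. If $F$ is strictly monotone, we also allow the exact subproblem of [6], that is, $\hat F(d;y)=F(d)$. Put

$$\tilde G^k(x)=(\tilde F(d;d_M^{k-1}),\nabla c(z)),\qquad \hat G^k(x)=(\hat F(d;d_M^{k-1}),\nabla c(z)).$$

#### 3.1.1. One-step DW algorithm

*Step 0:* Choose $x_M^0\in\bar K$, $\omega^0\ge0$ and a finite, possibly empty, set $X^0\subset\bar K$. Let $k=0$.

*Step 1:* Increase $k$ by one. Find a solution $x_S^k$ of $VI(\hat G^k-\nabla h(x_M^{k-1})^T\omega^{k-1},\bar K)$, and let $X^k=X^{k-1}\cup\{x_S^k\}$.

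*Step 2:* Compute $x_M^k$ by one step from $d_M^{k-1}$ on $K^k$. Keep its multiplier $\omega^k$ and return to Step 1.

A multiplier is a vector $\omega^k\ge0$ with $\omega^k\cdot h(x_M^k)=0$ and

$$(\tilde G^k(x_M^k)-\nabla h(x_M^k)^T\omega^k)\cdot(x-x_M^k)\ge0\qquad\forall\,x\in X^k. \tag{5}$$

The convergence gap of [12] is

$$CG^k=(G(x_M^k)-\nabla h(x_M^k)^T\omega^k)\cdot(x_S^{k+1}-x_M^k).$$

#### 3.1.2. Assumptions for the one-step DW algorithm

1. $\bar K$ is compact and convex, and its $d$-components lie in $D$.
2. The functions $c$ and $-h_i$ are convex and continuously differentiable.
3. $F$ is continuous and monotone on an open set containing $D$.
4. Every master problem is feasible and has a multiplier, and $\{\omega^k\}$ is bounded.
5. There is a continuous function $V\ge0$ on $D\times D$, vanishing exactly on the diagonal, with the following property. Whenever $y,d,d'\in D$ satisfy (4), we have $V(d';d)\le V(d;y)$, with strict inequality if $d\ne y$.

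Feasibility and bounded multipliers are also assumed in [6]. Assumption 5 concerns only the rule, and Theorem 4 shows that it can always be met.

**Theorem 1.** Under Assumptions 1–5:

(a) $|\tilde G^k(x_M^k)-G(x_M^k)|\to0$;

(b) $CG^k\to0$, and every limit point of $\{x_M^k\}$ solves $VI(G,K)$.

**Proof.** (a) We drop the subscript $M$. First, $\mathrm{dist}(x^{k+1},K^k)\to0$. Otherwise, since $K^k$ contains $x^1,\dots,x^k$, the compact set $\bar K$ would contain infinitely many uniformly separated points.

Apply (2) for $x^k$ at the point of $K^k$ nearest to $x^{k+1}$, and for $x^{k+1}$ at $x^k\in K^{k+1}$. The mappings are uniformly bounded, so adding gives

$$(\tilde F(d^{k+1};d^k)-\tilde F(d^k;d^{k-1}))\cdot(d^{k+1}-d^k)\le o(1).$$

Let $V^*=\limsup V(d^{k+1};d^k)$. Take a subsequence that attains this upper limit and along which $(d^{k-1},d^k,d^{k+1})\to(y,d,d')$. The limit satisfies (4), and $V(d';d)=V^*\ge V(d;y)$. Assumption 5 forces $d=y$, and then $V^*=0$. By compactness, $d^k-d^{k-1}\to0$. Part (a) follows from the uniform continuity of $\tilde F$.

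(b) The limiting argument follows [6,12]. Take any subsequence along which $(x_M^k,\omega^k,x_S^{k+1})\to(\bar x,\bar\omega,\bar x_S)$, and put $\pi=\nabla h(\bar x)^T\bar\omega$. For indices $j>k$ in the subsequence, apply (5) at iteration $j$ to $x_S^{k+1}$. Let $j\to\infty$ and then $k\to\infty$. By (a),

$$(G(\bar x)-\pi)\cdot(\bar x_S-\bar x)\ge0. \tag{6}$$

Suppose that $\hat F$ is a rule, with potential $\hat f$. Passing to the limit in the subproblem shows that $\bar x_S$ minimizes the convex function

$$\phi(x)=\hat f(d;\bar d)+c(z)-\pi\cdot x$$

over $\bar K$. Since $\nabla\phi(\bar x)=G(\bar x)-\pi$, we obtain

$$0\ge\phi(\bar x_S)-\phi(\bar x)\ge(G(\bar x)-\pi)\cdot(\bar x_S-\bar x)\ge0.$$

Thus $CG^k\to0$ along the subsequence, and $\bar x$ also minimizes $\phi$. For $x\in K$, it follows that

$$G(\bar x)\cdot(x-\bar x)\ge\pi\cdot(x-\bar x)\ge\bar\omega\cdot(h(x)-h(\bar x))\ge0.$$

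Since $\bar x\in K$, it is a solution.

For the exact subproblem, the limit satisfies $(G(\bar x_S)-\pi)\cdot(\bar x-\bar x_S)\ge0$. Adding (6) and using strict monotonicity gives $\bar d_S=\bar d$. So $\bar x_S$ also solves the limiting subproblem for the constant rule $\hat F(d;y)=F(y)$, and the same argument applies. Every subsequence has a further subsequence of the kind considered, which proves (b). □

**Remark 1.** Part (a) is Assumption 7 of [6], now obtained as a conclusion. Together, (a) and (b) show that the two-part stopping test of [6] is met after finitely many iterations, for any positive tolerance.

### 3.2. A diagonal approximation

After a translation and a change of scale, assume that $D\subset[-\frac12,\frac12]^n$. Let $F$ have Lipschitz constant $L>0$ on $D$, and put $\kappa=1/(243nL^2)$. With $s_i=\mathrm{sign}(d_i-y_i)$, define

$$\tilde F_i(d;y)=F_i(y)+q_i,\qquad q_i=s_i\sqrt{\frac{|d_i-y_i|}{\kappa\,(1-s_iy_i)}}. \tag{7}$$

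As in PIES, each commodity gets its own demand curve and all cross effects are frozen. The curve has a vertical tangent at the previous demand, and it is steeper for moves away from the center of the box.

**Theorem 2.** Let $F$ be monotone and $L$-Lipschitz on $D\subset[-\frac12,\frac12]^n$. Then (7) is a rule that satisfies Assumption 5. After $k\ge1$ steps on a fixed set $C$, from any point of $D$, each component of the mapping error is at most $200\,n^{4/3}L/\sqrt k$ in absolute value. The gap is at most $n$ times this bound.

**Proof.** Each $q_i$ is continuous, increases with $d_i$, and vanishes at $d_i=y_i$. So (7) is a rule. Define

$$H(q;y)=\frac\kappa3\sum_i\left(|q_i|^3-y_iq_i^3\right),\qquad V(d;y)=H(q;y),$$

where $q$ in the second formula is given by (7). The function $H(\cdot\,;y)$ is separable and convex, and its $i$th second derivative is at most $3\kappa|q_i|$. Eq. (7) says that $v:=d-y=\nabla_qH(q;y)$.

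Put $P=\max_i|q_i|$ and $\delta=F(d)-F(y)$. We have $\frac12\kappa q_i^2\le|v_i|\le\frac32\kappa q_i^2$ and $|v_i|\le1$. Hence

$$\kappa P^2\le2,\qquad|\delta|^2\le nL^2\left(\tfrac32\kappa P^2\right)^2=\frac{\kappa P^4}{108}\le P^2. \tag{8}$$

Let $y,d,d'$ satisfy (4), and let $q'$ correspond to $(d';d)$. Then (4) reads $(q-\delta-q')\cdot\nabla_qH(q';d)\ge0$. Convexity, Taylor's theorem and (8) give

$$H(q';d)\le H(q-\delta;d)\le H(q;d)-\nabla_qH(q;d)\cdot\delta+3\kappa P|\delta|^2.$$

Let $A=\kappa\sum_i|v_i||q_i|^3$, so that $A\ge\kappa^2P^5/2$. Since $v_i$ and $q_i$ have the same sign, $H(q;d)=H(q;y)-A/3$.

The $i$th component of $\nabla_qH(q;d)$ is $v_i-\kappa q_i^2v_i$. Monotonicity gives $v\cdot\delta\ge0$, and $|q_i\delta_i|\le q_i^2/6+3\delta_i^2/2$. Therefore

$$-\nabla_qH(q;d)\cdot\delta\le\kappa\sum_iq_i^2|v_i||\delta_i|\le\frac A6+\frac32\kappa P|\delta|^2.$$

Combining these estimates with (8) yields

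$$V(d';d)\le V(d;y)-\frac A6+\frac92\kappa P|\delta|^2\le V(d;y)-\frac{\kappa^2P^5}{24}. \tag{9}$$

This proves Assumption 5.

For the rate, note that $\kappa P^3/6\le V\le n\kappa P^3/2$. So the number $\xi=\kappa(2V/(n\kappa))^{2/3}$ satisfies $\xi\le\kappa P^2\le(3n)^{2/3}\xi$. Along consecutive steps, (9) gives $V_{k+1}\le V_k(1-\xi_k/(12n))$, and hence

$$\xi_{k+1}\le\xi_k\left(1-\frac{\xi_k}{18n}\right).$$

Thus $1/\xi_k$ grows by at least $1/(18n)$ per step while $\xi_k>0$. Since $\xi_1\le2$, we get $\xi_k\le18n/k$, and so $P_k\le96\,n^{4/3}L/\sqrt k$. The mapping error is $q-\delta$, whose components are at most $2P$ in absolute value. The gap bound follows from (3). □

### 3.3. An approximation with a dimension-free bound

Now scale so that $D$ lies in the open unit ball. For $y\in D$, let

$$\gamma_y(v)=\min\{t\ge0:|v+ty|\le t\}.$$

This is the gauge of the unit ball seen from $y$, which defines the Funk metric of the ball. It is convex in $v$ and continuous in $(v,y)$.

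For $d\ne y$ in $D$, put $t=\gamma_y(d-y)$. Then $0<t<1$ and $d=(1-t)y+tu$ for a unit vector $u$. Differentiating $|v+ty|=t$ gives

$$\nabla\gamma_y(d-y)=\frac u{1-u\cdot y}.$$

This gradient is bounded for $y\in D$, and its inner product with $u-y$ is one.

**Lemma 1.** Let $E$ be monotone and $\ell$-Lipschitz on $D$. Let $d\ne y$, and let $a>0$ satisfy $a^2\ge8\ell^2t$. Put $\eta=E(y)+a\nabla\gamma_y(d-y)$. Then

$$(\eta-E(d))\cdot(w-d)\le(1-t/2)\,a\qquad\text{for all }|w|\le1.$$

**Proof.** The left side is affine in $w$, so we may take $|w|=1$. Put $\beta=a/(1-u\cdot y)$ and $\delta=E(d)-E(y)$. Then $\eta-E(d)=\beta u-\delta$, with $\beta\ge a/2$ and $|\delta|\le2\ell t$.

The vector $u-d=(1-t)(u-y)$ is a positive multiple of $d-y$. So monotonicity gives

$$(\beta u-\delta)\cdot(u-d)\le(1-t)a.$$

Since $u$ and $w$ are unit vectors,

$$(\beta u-\delta)\cdot(w-u)\le-\frac\beta2|w-u|^2+|\delta||w-u|\le\frac{|\delta|^2}{2\beta}\le\frac{4\ell^2t^2}a\le\frac{ta}2.$$

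Adding the two inequalities proves the lemma. □

For an $L$-Lipschitz mapping $F$, consider the potential

$$f(d;y)=F(y)\cdot(d-y)+\tfrac23\sqrt8\,L\,\gamma_y(d-y)^{3/2}. \tag{10}$$

It is convex in $d$. Its gradient is $F(y)+a\nabla\gamma_y(d-y)$ with $a=L\sqrt{8t}$, and equals $F(y)$ at $d=y$. So (10) defines a rule. A step needs one extra variable $t$ and the cone constraint $|d-(1-t)y|\le t$.

**Theorem 3.** Let $F$ be monotone and $L$-Lipschitz on $D$, and let $D$ lie in the open unit ball. Then the rule (10) satisfies Assumption 5. For steps on a fixed set $C$, from any $d^0\in D$,

$$\mathrm{Gap}_C(x^k)\le\frac{\sqrt8\,L}{\sqrt{k+1}}\qquad(k\ge1),$$

and $\{d^k\}$ converges to the $d$-component of a solution of $VI(G,C)$.

**Proof.** Take $V(d;y)=a$. Let $y,d,d'$ satisfy (4) with $d'\ne d$, and use primes for the quantities of the pair $(d';d)$. Dividing (4) by $t'$ gives

$$a'=(\tilde F(d';d)-F(d))\cdot(u'-d)\le(\tilde F(d;y)-F(d))\cdot(u'-d)\le(1-t/2)a.$$

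The last inequality is Lemma 1 if $d\ne y$, and it is trivial if $d=y$. The bound $a'\le(1-t/2)a$ also holds when $d'=d$. This proves Assumption 5.

Along consecutive steps, it follows that

$$t_{k+1}\le t_k(1-t_k/2)^2\le\frac{t_k}{1+t_k}.$$

Since $t_1<1$, we have $t_k\le1/k$. By (3) and Lemma 1,

$$\mathrm{Gap}_C(x^k)\le L\sqrt{8t_k}\,(1-t_k/2)\le L\sqrt{8/(k+1)}.$$

It remains to prove convergence. If $\sum t_k<\infty$, it follows from $|d^k-d^{k-1}|\le2t_k$, and the gap bound identifies the limit.

Suppose that $\sum t_k=\infty$, so that every $t_k$ is positive. The solution set of a continuous monotone VI on a compact convex set is nonempty, compact and convex [11]. Let $d^*$ have least norm among the $d$-components of solutions.

Consider a step from $y$ to $d$. Add (2) to the VI at that solution and use monotonicity. This gives $(\beta u-\delta)\cdot(d-d^*)\le0$, so $u\cdot(d-d^*)\le8Lt/a=\sqrt{8t}$. Since $d-d^*=(1-t)(y-d^*)+t(u-d^*)$, we obtain

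$$|d^k-d^*|^2\le(1-t_k)|d^{k-1}-d^*|^2+2t_k\left[\sqrt{8t_k}-d^*\cdot(d^k-d^*)\right].$$

Every limit point of $\{x^k\}$ is a solution. By the choice of $d^*$, the bracket therefore has upper limit at most zero. As $\sum t_k=\infty$, it follows that $d^k\to d^*$. □

**Remark 2.** For a ball of radius $\rho$, the gap bound is $\sqrt8L\rho^2/\sqrt{k+1}$. The rule can also be written as $F(y)+\beta y+(\beta/t)(d-y)$. This is a projection step with a Tikhonov term, in which the program itself selects the regularization weight and the step size.

### 3.4. Mappings that are only continuous

The theory in [6] does not assume a Lipschitz constant. To cover that case, we let the program also select how much to smooth $F$.

**Theorem 4.** Every $F$ that satisfies Assumption 3 has a rule that satisfies Assumption 5. The rule depends only on $F$ and $D$.

**Proof.** Keep the scaling and notation of Section 3.3.

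*Smoothing.* Convolution with a nonnegative kernel preserves monotonicity. So there are Lipschitz monotone mappings $E_0,E_1,\dots$ on $D$ with $|E_j-F|\le2^{-j}/24$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, with $|\chi'|\le2$. Define $F_0=F$, $F_a=E_0$ for $a\ge1$, and

$$F_a=E_{j+1}+\chi(2^{j+1}a-1)(E_j-E_{j+1})\qquad\text{for }2^{-j-1}\le a\le2^{-j}.$$

In this proof, subscripts on $F$ denote the smoothing level. Each $F_a$ is monotone, and $|\partial_aF_a|\le\frac14$. Hence $|F_a-F_{a'}|\le|a-a'|/4$ for all $a,a'\ge0$.

Choose a continuous nonincreasing function $M:(0,\infty)\to[1,\infty)$ such that $M(a)$ bounds both the Lipschitz constant of $F_a$ and $\sup_D|\partial_a^2F_a|$. Put

$$\sigma(a)=\frac{a^2}{16M(a)^2}\exp\left(-4\int_{\min(a,1)}^1M(s)\,ds\right).$$

*The rule.* Define

$$f(d;y)=\max_{a\ge0}\left[F_a(y)\cdot(d-y)+a\,\gamma_y(d-y)-\int_0^a\sigma(s)\,ds\right]. \tag{11}$$

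As a maximum of convex functions, $f$ is convex in $d$. If $d=y$, the unique maximizer is $a=0$. If $d\ne y$, the derivative of the bracket in $a$ is $t\,m(a)-\sigma(a)$, where

$$m(a)=1+\partial_aF_a(y)\cdot(u-y)\in[\tfrac12,\tfrac32].$$

We have $|(\log m)'|\le4M(a)$ for $a<1$, and $m=1$ for $a\ge1$. So $\sigma/m$ is continuous and increases strictly from $0$ to $\infty$. The maximizer $a=a(d;y)$ is therefore unique and positive, and

$$t=\frac{\sigma(a)}{m(a)}\le\frac{a^2}{8M(a)^2}. \tag{12}$$

The maximizer is locally bounded, since $\sigma(a)\le3t/2$. Being unique, it is continuous in $(d,y)$. For $d\ne y$, Danskin's theorem gives

$$\tilde F(d;y)=\nabla_df(d;y)=F_a(y)+a\nabla\gamma_y(d-y).$$

Also $0\le f(d;y)-F(y)\cdot(d-y)\le a(|d-y|/4+t)$, so the gradient at $d=y$ is $F(y)$. Since $a$ vanishes on the diagonal and $\nabla\gamma_y$ is bounded, $\tilde F$ is continuous. Thus $\tilde F$ is a rule.

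*Descent.* Take $V(d;y)=a(d;y)$, and let $y,d,d'$ satisfy (4). The case $d'=d$ is immediate, so assume that $d'\ne d$. If $d\ne y$, then (12) allows us to apply Lemma 1 with $E=F_a$. If $d=y$, then $\tilde F(d;y)=F_a(d)$. In both cases, dividing (4) by $t'$ gives

$$a'\le(\tilde F(d;y)-F_{a'}(d))\cdot(u'-d)\le(1-t/2)a+\tfrac12|a-a'|.$$

If $d=y$, this says that $a'\le a'/2$, which contradicts $d'\ne d$. If $d\ne y$, then $ta>0$, and the inequality forces $a'<a$. □

## 4. Lower bounds

This section uses one planar model, with no variables $z$:

$$F(d)=Jd+|d|^2d,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad C_r=[-r,r]^2. \tag{13}$$

The matrix $J$ is skew, and $|d|^2d$ is the gradient of a strictly convex function. So $F$ is strictly monotone, and the unique solution is $0$. Since $F(d)\cdot d\ge0$,

$$\mathrm{Gap}_{C_r}(d)\ge r|F(d)|\ge r|d|.$$

By (3), a step that ends at $d$ has mapping error at least $|d|/\sqrt8$. It therefore suffices to bound $|d^k|$ from below.

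### 4.1. Differentiable approximations

**Theorem 5.** Let $\tilde F$ be a rule for (13), defined near $(0,0)$ and differentiable there. For all small $r>0$, every sequence of steps on $C_r$ with $d^0\ne0$ stays bounded away from $0$.

**Proof.** The matrix $Q=\nabla_d\tilde F(0;0)$ is symmetric and positive semidefinite. Since $\tilde F(y;y)=F(y)$,

$$\tilde F(d;y)=Qd+(J-Q)y+o(|d|+|y|).$$

Note that $\det(Q-J)=1+\det Q$. A step that ends in the interior of $C_r$ has $\tilde F(d;y)=0$, and so

$$y=Rd+o(|d|+|y|),\qquad R=(Q-J)^{-1}Q.$$

With $b=\det Q/(1+\det Q)$, direct calculation gives $\det R=b$ and $\mathrm{tr}\,R=2b$. Both eigenvalues of $R$ thus have modulus $\sqrt b<1$. Choose a norm in which $\|R\|<1$. For small $r$, every step that ends in the interior has $\|d\|\ge\|y\|$. Every other step ends with $|d|\ge r$. □

This covers PIES and all rules with a constant matrix. It also explains the vertical tangents in (7) and (10).

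### 4.2. Arbitrary step lengths

For $y$ near $0$, let $N_y$ be a convex, positively homogeneous function on $\mathbb R^2$. Put $\mu_y(\theta)=N_y(\cos\theta,\sin\theta)$. We call $N$ a **regular field** if there are a constant $\Lambda\ge1$ and an open interval $I\neq\emptyset$ such that, for all $y,y'$ and $q$:

- (R1) $|q|/\Lambda\le N_y(q)\le\Lambda|q|$ and $|N_y(q)-N_{y'}(q)|\le\Lambda|y-y'||q|$;
- (R2) on $I$, the function $\mu_y$ is twice continuously differentiable and $\mu_y+\mu_y''\ge1/\Lambda$.

Thus $N_y$ is a possibly asymmetric norm whose unit circle has a uniformly curved arc.

A sequence in $C_r$ **follows** $N$ if each move from a point $y\ne0$ to an interior point $d$ satisfies

$$v:=d-y=\tau(g+e),\qquad\tau\ge0,\quad g\in\partial N_y(-F(y)),\quad|e|\le\Lambda|v|. \tag{14}$$

The numbers $\tau$ are arbitrary. They may depend on the whole history, and even on the solution.

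Appendix A verifies that rules (7) and (10) follow regular fields. For small $r$, so does every smooth rule with a positive definite Jacobian, under arbitrary damping.

**Theorem 6.** Let $N$ be a regular field. For all small $r>0$ and every $d^0\ne0$ in $C_r$, there is $\zeta>0$ such that every sequence that starts at $d^0$ and follows $N$ satisfies

$$|d^k|\ge\zeta k^{-1/2}\qquad(k\ge1).$$

**Proof.** The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\Lambda$ and $I$. We may assume that $I$ has length less than $\pi$. Put $\nu(y)=N_y(-F(y))$, so that $\nu(y)\asymp|y|$.

*One move.* Consider a move (14) with $\nu(y),\nu(d)\le\varepsilon\lesssim r$. Then $|y|,|d|,|v|\lesssim\varepsilon$. Put $q=-F(y)$ and $q^+=-F(d)$, so that

$$q^+-q=-Jv+O(\varepsilon^2|v|).$$

Since $(g+e)\cdot Jv=0$ and $|g|\le\Lambda$, we have $g\cdot(q^+-q)=O(\varepsilon|v|)$. Define

$$\Delta=N_y(q^+)-N_y(q)-g\cdot(q^+-q)\ge0.$$

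By (R1),

$$\nu(d)\ge\nu(y)+\Delta-O(\varepsilon|v|). \tag{15}$$

If $\nu(d)\le\nu(y)$, we may take $\varepsilon=\nu(y)$. Hence, for small $r$, every move to an interior point has $\nu(d)\ge0.9\,\nu(y)$. Boundary points have $\nu\ge r/\Lambda$. In particular, no iterate is zero.

*Halving the residual.* Write $\nu_k=\nu(d^k)$, and let $0<\varepsilon\le\varepsilon_0:=\min(\nu_0,r/\Lambda)$. Suppose that $j$ is the first index with $\nu_j\le\varepsilon/2$. Let $i<j$ be the last index with $\nu_i\ge\varepsilon$.

The points $d^{i+1},\dots,d^j$ are interior, their values lie in $[0.45\varepsilon,\varepsilon]$, and $\nu_{i+1}\ge0.9\varepsilon$. All sums below run over the moves between these points. Put $S=\sum|v|$. Summing (15) gives $0.4\,\varepsilon+\sum\Delta\lesssim\varepsilon S$, and so

$$S\gtrsim1,\qquad\sum\Delta\lesssim\varepsilon S. \tag{16}$$

*Winding.* For one of these moves, let $q(s)=q+s(q^+-q)$, $0\le s\le1$, and let $\theta(s)$ be its polar angle. The subgradient inequality gives $N_y(q(s))\ge0.45\varepsilon-O(\varepsilon^2)$. Hence $|q(s)|\asymp\varepsilon$.

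Next, $q\cdot v=\tau(N_y(q)+q\cdot e)\asymp\varepsilon|v|$. Therefore

$$-\theta'(s)=-\frac{\det(q,q^+-q)}{|q(s)|^2}=\frac{q\cdot v+O(\varepsilon^3|v|)}{|q(s)|^2}\asymp\frac{|v|}\varepsilon. \tag{17}$$

The path formed by these segments thus turns clockwise throughout, with total angle of order $S/\varepsilon$. By (16), this angle exceeds $4\pi$ when $r$ is small. So a fixed fraction of it is swept inside the sector $\theta\in I$.

The sector is convex, so each segment meets it in an interval of values of $s$. Let $\lambda$ be the length of that interval. By (17),

$$\sum\lambda|v|\gtrsim S. \tag{18}$$

*The cost of crossing the curved arc.* The function

$$\psi(s)=N_y(q(s))-N_y(q)-s\,g\cdot(q^+-q)$$

is convex and nonnegative, with $\psi(0)=0$. It is therefore nondecreasing. Inside the sector, (R2) and (17) give

$$\psi''(s)=(\mu_y+\mu_y'')(\theta(s))\,|q(s)|\,\theta'(s)^2\gtrsim|v|^2/\varepsilon.$$

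Hence $\Delta=\psi(1)\gtrsim(\lambda|v|)^2/\varepsilon$. There are fewer than $j$ moves, so (16), (18) and the Cauchy–Schwarz inequality give

$$\frac{S^2}{\varepsilon j}\lesssim\sum\Delta\lesssim\varepsilon S.$$

Thus $j\gtrsim S/\varepsilon^2\gtrsim\varepsilon^{-2}$.

Finally, fix $k\ge1$. Either $\nu_k>\varepsilon_0/2$, or we may take $\varepsilon=2\nu_k$ and conclude that $k\ge j\gtrsim\nu_k^{-2}$. Both cases give the stated bound. □

### 4.3. Symmetric norms

Rules (7) and (10) charge different amounts for a move and for its opposite. Without that asymmetry, the next result gives a worse exponent. Its proof uses the first correction in the classical Poincaré–Lyapunov analysis of a weak focus.

**Theorem 7.** Let $N$ be a regular field with $N_y(-q)=N_y(q)$. Suppose that $H(q;y)=\frac12N_y(q)^2$ is $C^\infty$ in $(q,y)$ for $q\ne0$, with positive definite Hessian in $q$. Then Theorem 6 holds with $k^{-1/4}$ in place of $k^{-1/2}$.

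**Proof.** Constants may now depend on $N$. Put $Y(y)=\nabla_qH(-F(y);y)$. Then $Y=Y_1+Y_2+O(|y|^3)$, where

$$Y_1(y)=\nabla_qH(-Jy;0),\qquad Y_2(y)=\sum_iy_i\,(\partial_{y_i}\nabla_qH)(-Jy;0).$$

The field $Y_1$ is odd and homogeneous of degree one. The field $Y_2$ is even and homogeneous of degree two.

Let $W_2(y)=H(-Jy;0)$. Since $\nabla W_2=JY_1$, the nonzero orbits of the flow $\Phi_s$ of $Y_1$ are the level curves of $W_2$. These curves are closed and centrally symmetric. The flow commutes with dilations and with $y\mapsto-y$. So there is one $T>0$ such that $\Phi_T(y)=-y$ for all $y$.

The function $\Gamma=Y_2\cdot\nabla W_2$ is odd and homogeneous of degree three. Define

$$W_3(y)=\frac12\int_0^T\Gamma(\Phi_s(y))\,ds,\qquad W=W_2+W_3.$$

Then $Y_1\cdot\nabla W_3=\frac12(\Gamma(-y)-\Gamma(y))=-\Gamma$. The cubic terms of $Y\cdot\nabla W$ therefore cancel, leaving

$$Y\cdot\nabla W=O(|y|^4).$$

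The function $W_2$ is strongly convex. The function $W_3$ is smooth away from $0$ and homogeneous of degree three, so its Hessian is $O(|y|)$. For small $r$, it follows that $W$ is strongly convex on $C_r$, with $W\asymp|y|^2$ and $\nabla W=O(|y|)$.

In (14), we have $g=Y(y)/N_y(-F(y))$ and $\tau\lesssim|v|$. Hence, for some $m>0$ and all small $r$,

$$W(d)\ge W(y)-O(|y|^3|v|)-O(|y||v|^2)+m|v|^2\ge W(y)-O(W(y)^3).$$

So a move to an interior point increases $W^{-2}$ by at most a constant. On the boundary, $W^{-2}$ is bounded. Therefore $W(d^k)^{-2}=O(k)$, with a constant that also depends on $r$ and $d^0$. This is the claim. □

**Remark 3.** The exponent $1/4$ is attained on (13). The Euclidean step $d=y-|y|^2F(y)$ gives $|d|^2=|y|^2(1-|y|^4+|y|^8)$, and projection onto $C_r$ does not increase the norm.

**Remark 4.** To read these bounds in DW terms, take $\bar K=C_r$ and $h\equiv1$, and give the master the four vertices as initial proposals. Every master problem then has feasible set $C_r$. Start from $d^0\ne0$, and begin each step at the last computed point.

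By Theorem 5, Assumption 7 of [6] fails for PIES, however many steps are taken per master problem. By Theorem 6, for steps that follow a regular field, reducing the mapping error by a factor $\alpha<1$ in each of $j$ iterations takes $\Omega(\alpha^{-2j})$ programs. Under the hypotheses of Theorem 7, it takes $\Omega(\alpha^{-4j})$.

## 5. Conclusions and future research

Under the usual feasibility and boundedness assumptions, one memoryless convex program per master problem is enough for every continuous monotone mapping. For Lipschitz mappings, the approximation can be diagonal. On a fixed feasible set, the two explicit rules have worst-case gap of exact order $k^{-1/2}$, and no method that follows a regular field has a better exponent.

These rates count programs on a fixed set. They do not bound the number of proposals that the DW algorithm needs, and we have not tested the rules numerically.

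Several questions remain. Theorem 6 does not cover polyhedral norms or rules that vary irregularly with the previous solution, and such rules might be faster. The dependence on $n$ in Theorem 2 has not been optimized. We also do not know whether every continuous monotone mapping has a convergent diagonal rule.

## Appendix A

We verify that the approximations named in Section 4.2 follow regular fields. A step that ends in the interior satisfies $\tilde F(d;y)=0$. Write $q=-F(y)\ne0$ and $v=d-y$.

*Rule (7).* Take $N_y(q)=\left(\sum_i(|q_i|^3-y_iq_i^3)\right)^{1/3}$, which is convex and satisfies (R1). By the proof of Theorem 2, $v$ is a positive multiple of $\nabla N_y(q)$. In the open first quadrant, $N_y$ is a weighted $\ell_3$ norm with weights in $[\frac12,\frac32]$. So (R2) holds on $I=(\pi/6,\pi/3)$.

*Rule (10).* Take $N_y(q)=|q|-q\cdot y$. Then (R1) holds near $0$, and $\mu_y+\mu_y''=1$. The step has $u=q/|q|$, so $v=t(u-y)=t\nabla N_y(q)$.

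*Smooth rules with damping.* Let $\tilde F$ be a $C^\infty$ rule for which $Q(y)=\nabla_d\tilde F(y;y)$ is positive definite near $0$. At step $k$, use the mapping

$$F(y)+b_k(\tilde F(d;y)-F(y)),$$

with any $b_k>0$. Take $N_y(q)=(q\cdot Q(y)^{-1}q)^{1/2}$, which satisfies the hypotheses of Theorem 7. The step equation gives $v+O(|v|^2)=\tau\nabla N_y(q)$ with $\tau>0$, where the constant does not depend on $b_k$. For small $r$ we have $\tau\asymp|v|$, and (14) follows. This case includes smooth variable-metric methods, and auxiliary problem methods with smooth, strongly convex kernels.

## References

[1] Ahn B, Hogan WW. On convergence of the PIES algorithm for computing equilibria. Operations Research 1982;30(2):281–300.

[2] Bakushinskii AB, Polyak BT. On the solution of variational inequalities. Soviet Mathematics Doklady 1974;15:1705–10.

[3] Cai Y, Oikonomou A, Zheng W. Finite-time last-iterate convergence for learning in multi-player games. In: Advances in Neural Information Processing Systems; 2022.

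[4] Cai Y, Zheng W. Accelerated single-call methods for constrained min-max optimization. In: International Conference on Learning Representations; 2023.

[5] Cai Y, Zheng W. Last-iterate convergence of anchored gradient descent. Preprint; 2026.

[6] Çelebi E, Fuller JD. Master problem approximations in Dantzig–Wolfe decomposition of variational inequality problems with applications to two energy market models. Computers & Operations Research 2013;40:2724–39.

[7] Chung W. Approximate Dantzig–Wolfe decomposition to solve a class of variational inequality problems with an illustrative application to electricity market models. European Journal of Operational Research; 2025.

[8] Chung W, Fuller JD. Subproblem approximation in Dantzig–Wolfe decomposition of variational inequality models with an application to a multicommodity economic equilibrium model. Operations Research 2010;58(5):1318–27.

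[9] Cohen G. Auxiliary problem principle extended to variational inequalities. Journal of Optimization Theory and Applications 1988;59:325–33.

[10] Dafermos S. An iterative scheme for variational inequalities. Mathematical Programming 1983;26:40–7.

[11] Facchinei F, Pang JS. Finite-dimensional variational inequalities and complementarity problems. New York: Springer; 2003.

[12] Fuller JD, Chung W. Dantzig–Wolfe decomposition of variational inequalities. Computational Economics 2005;25(4):303–26.

[13] Golowich N, Pattathil S, Daskalakis C, Ozdaglar A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory; 2020.

[14] Hofbauer J, Sandholm WH. Stable games and their dynamics. Journal of Economic Theory 2009;144(4):1665–93.

[15] Hough M. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104; 2026.

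[16] Jardim M, Sagastizábal C, Solodov M. A Dantzig–Wolfe decomposition method for quasi-variational inequalities. arXiv:2505.08108; 2025.

[17] Korpelevich GM. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 1976;12:747–56.

[18] Luna JP, Sagastizábal C, Solodov M. A class of Dantzig–Wolfe type decomposition methods for variational inequality problems. Mathematical Programming 2014;143:177–209.

[19] Malitsky Y, Tam MK. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM Journal on Optimization 2020;30(2):1451–72.

[20] Smith MJ. The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. Transportation Science 1984;18(3):245–52.

[21] Suh JJ, Park J, Ryu EK. Continuous-time analysis of anchor acceleration. In: Advances in Neural Information Processing Systems; 2023.

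[22] Zhu DL, Marcotte P. Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. SIAM Journal on Optimization 1996;6(3):714–26.
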